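# Learning Under Limited Width: The Price of Confidence in Task-Preserving Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Task-preserving distillation asks a student to learn a teacher's relative probabilities among incorrect classes without lowering any correct-class margin. Yuan and Tao (2026) showed that when logits move freely, extra confidence pays for this transfer, and the label and conditional losses can both tend to zero. We determine how much of this conclusion survives when a linear head of width $D$ serves $K\gg D$ classes. Confidence must then be paid for in conditional error.

Our main result is a lower bound that holds for every calibrated teacher, every backbone and every training rule. For teachers with a broad tail, exceeding the teacher's correct-class log-odds by $B$ costs conditional KL of order $(B/D)\min\{B,\log(K/D)\}$. Two margin-preserving codes attain this price once $D$ exceeds a constant multiple of $\log K$. If the student can imitate such a teacher exactly with half its width, its least conditional error at label loss $\varepsilon$ is
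$$\Theta\!\left(\frac{\log(K/D)\,\log(K/\varepsilon)}{D}\right).$$
Conditional error therefore diverges as the labels are fitted. The proof rests on a one-sided extension of the trace–rank inequality, with an optimal constant and a penalty that grows only linearly on negative entries.

**Keywords:** knowledge distillation, task preservation, softmax bottleneck, lower bounds, rank inequalities.

## 1 Introduction

A teacher's prediction contains a confidence in the correct class and a distribution over the remaining classes (Hinton et al., 2015; Zhao et al., 2022). Yuan and Tao (2026) showed that these parts behave differently when the student must keep its margins. Full imitation can be blocked, while the conditional distribution stays reachable through a finite increase in confidence. Their method, task-preserving knowledge distillation (TPKD), drives both the label loss and the conditional loss to zero.

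These guarantees concern the logits of one example. They extend exactly to a head whose feature matrix has full row rank. Large vocabularies and label sets present a different situation: the head has far fewer features than there are classes.

**Our starting point is that a narrow head cannot raise only the correct logit.** Doing so for every class requires $K$ independent directions, up to a common shift. With fewer directions, confidence spills onto the incorrect classes and changes the relations that the student is trying to learn. Dimension counting rules out exact transfer, but does not say how large the error must be. We therefore ask: *How much conditional knowledge must a student of width $D$ give up in order to be more confident than its teacher?*

**The price is first quadratic and then linear in the confidence gained.** The change occurs at log-odds of order $\log(K/D)$. Beyond that point, each further unit of log-odds costs order $\log(K/D)/D$ in conditional KL. This is small for wide heads, but it accumulates without bound.

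**We make three contributions.**

- **A lower bound for all training rules.** Theorem 1 bounds the conditional error using only the student's width, its log-odds lead, and how often the teacher gives the label a small probability.
- **Matching task-preserving constructions.** Theorem 2 raises every margin of any student at the corresponding price. Proposition 1 shows that the lower bound is tight in all four of its parameters. Theorem 3 gives the resulting trade-off between the two losses.
- **A one-sided trace inequality.** Theorem 4 bounds the trace of a low-rank matrix without any uniform or mean-square control of its entries. Conditional KL supplies neither kind of control.

## 2 Related work

**Conditional targets.** Zhao et al. (2022) split the distillation loss into target and non-target terms. Yuan and Tao (2026), the closest work, introduce the margin-preserving transfer problem studied here. Their Theorems 2 and 4 establish exact transfer and joint convergence in output space. We quantify the best possible extension of these results to narrow heads.

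**Limits of width.** Yang et al. (2018) identified the rank restriction of a softmax head. Sarkar and Deka (2026) derive a distillation loss floor under assumptions on feature sparsity and capacity allocation. Zucchet et al. (2026) study the capacity needed to represent ambiguous next-token distributions, and Garg et al. (2026) bound the number of linearly readable features. These works concern the capacity to represent a given target. Our obstruction remains when the student can represent the teacher exactly.

**Rank inequalities.** The inequality $(\operatorname{tr}X)^2\le\operatorname{rank}(X)\|X\|_F^2$ underlies the bound of Welch (1974). Russo and Van Roy (2016) use it with probability weights. Alon (2009) obtains stronger rank bounds when all off-diagonal entries are small, and Milo (2026) extends them to triangular perturbations. Fan and Hoffman (1954) bound rank through absolute row sums, and Lavi (2026) determines the exact minimum absolute mass at a prescribed diagonal. These absolute-value bounds have scale $1/D$ and miss the logarithm needed here. The scale $\log(K/D)/D$ also occurs in coarse approximation of convex bodies by polytopes (Naszódi, 2019).

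**Proof ideas.** Bounding dimension by decoding from a sum of vectors follows the encoding argument of Larsen and Nelson (2017). Our geometrically weighted sum is a generalized Bernoulli convolution, which Bubeck et al. (2021) used in bandit convex optimization. The constructions use standard random and greedy codes (Gilbert, 1952).

## 3 What to measure and what to restrict

**Losses and margins.** We use the notation of Yuan and Tao. An example has a label $y\in\{1,\dots,K\}$, a strictly positive teacher prediction $t$, and a student prediction $p=\operatorname{softmax}(z)$. Put $\rho=p_y$ and $\tau=t_y$. For $j\ne y$, put $r_j=p_j/(1-\rho)$ and $q_j=t_j/(1-\tau)$. The losses and margins are
$$L_{\rm CE}=-\log\rho,\qquad L_{\rm cond}=\operatorname{KL}(q\Vert r),\qquad M_j(p)=z_y-z_j .$$
A change is *task-preserving* if it lowers no margin. Examples are drawn from a distribution, possibly a finite training set, and a bar denotes the mean over examples. Logarithms are natural.

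The student's *lead* is
$$\Delta=\operatorname{logit}\rho-\operatorname{logit}\tau .$$
Yuan and Tao show that full imitation is blocked exactly when $p_j\le t_j$ for all $j\ne y$. Every such state with $p\ne t$ has a positive lead. Since $\operatorname{logit}\rho=-\log\sum_{j\ne y}e^{-M_j}$, a task-preserving change never lowers the lead.

**Width and calibration.** A model has *width* $D$ if its logits on all examples lie in one subspace of dimension at most $D$. This covers any backbone followed by a linear head on $D$ features, counting a bias as one feature. Features are otherwise free and may depend on the label. This only strengthens our lower bounds, while our constructions presuppose a backbone that can fit the labels.

A teacher is *calibrated* if $\Pr(y=j\mid t)=t_j$ for every $j$. The Bayes posterior given any partial view of the input is calibrated, even when the whole input determines the label.

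**How lead and conditional error interact.** Define the residual vector $x\in\mathbb R^K$ and the penalty $\psi$ by
$$x_j=\log\frac{p_j}{t_j}+\log\frac{1-\tau}{1-\rho},\qquad \psi(u)=e^u-1-u\ge0 .$$
For $j\ne y$ we have $x_j=\log(r_j/q_j)$. Because $r$ and $q$ each sum to one,
$$x_y=\Delta,\qquad L_{\rm cond}=\sum_{j\ne y}q_j\psi(x_j),\qquad x\in z-\log t+\mathbb R\mathbf 1. \tag{1}$$
Stacking one residual for each label gives a matrix with the leads on its diagonal. Conditional error charges the other entries, and width limits the rank.

## 4 When width is limited, what does confidence cost?

### 4.1 Why a lead forces conditional error

If the teacher often gives the label a small probability, many classes compete for the same few directions. A student that leads on those examples must disturb their conditional distributions.

**Theorem 1 (Unavoidable conditional error).** *Let the student have width $D$, and let $B>0$.*

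*(i) Suppose the teacher is calibrated, and put $d=D+2$. If $\theta>0$ and $\Pr(\tau\le\theta,\ \Delta\ge B)\ge s\ge3\theta d$, then*
$$\overline L_{\rm cond}\ \ge\ \frac{s^2B}{8d}\,\min\Big\{B,\ \log\frac{s}{\theta d}\Big\}. \tag{2}$$

*(ii) Suppose instead that the labels are uniformly distributed, the teacher has width $D_T$, and $q_j\ge\beta/K$ on every example for all $j\ne y$. Put $d=D+D_T+1$. If $\Pr(\Delta\ge B)\ge s\ge3d/K$, then*
$$\overline L_{\rm cond}\ \ge\ \frac{\beta s^2B}{8d}\,\min\Big\{B,\ \log\frac{sK}{d}\Big\}.$$

Part (i) places no restriction on the teacher's width or smallest probability. Part (ii) covers finite training sets, where calibration usually fails. In both cases the hypothesis survives every task-preserving change. Once a student has acquired its lead, no margin-preserving rule at the same width can take it below the bound (Appendix B).

### 4.2 Raising every margin at that price

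For the converse, we add a low-rank code for the label to the student's logits.

**Theorem 2 (Task-preserving confidence codes).** *Let $B>0$, and let $H$ be an integer with $50\log K\le H\le K/3$. For every teacher and every student $p$ of width $D$, there is a student $p'$ of width $D+H$ such that $M_j(p')\ge M_j(p)+B$ on every example for all $j\ne y$, and*
$$\overline L_{\rm cond}(p')\ \le\ \overline L_{\rm cond}(p)+\frac BH\min\Big\{3B,\ 100\log\frac KH\Big\}. \tag{3}$$

The two terms come from different codes. A dense code spreads small disturbances over all classes and pays quadratically. A block code suppresses the label's competitors within one small group and leaves all other logits unchanged. It pays linearly, because $\psi$ grows linearly on negative arguments.

**A concrete example.** Take $K=4$ and a uniform teacher. Use logits $\pm(B,-B,0,0)$ for labels 1 and 2, and $\pm(0,0,B,-B)$ for labels 3 and 4. The width is two, every margin is at least $B$, and
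$$L_{\rm cond}=\frac B3+\log\frac{2+e^{-B}}3 .$$
One competitor absorbs the disturbance. The general block code uses on the order of $H/\log(K/H)$ groups in place of these two pairs.

The codes also show that the factor $s^2$ and the argument of the logarithm in Eq. (2) are correct.

**Proposition 1 (Tightness in all parameters).** *Let $s\in(0,1)$ and $B>0$. Let $n,H$ be integers with $n\ge3$ and $50\log n\le H\le n/4$, and put $\theta=s/n$. There are a calibrated teacher and a student of width $D=H+1$ that satisfy the hypothesis of Theorem 1(i) and attain Eq. (2) up to an absolute constant.*

### 4.3 The two losses cannot vanish together

Suppose a calibrated teacher has $\Pr(\tau\le\theta)>3\theta(D+2)$ for some $\theta$. If $\overline L_{\rm CE}\to0$, the lead tends to infinity in probability. Theorem 1 then gives $\overline L_{\rm cond}\to\infty$.

The next result gives the rate. Let $\mathcal E_D(\varepsilon)$ be the infimum of $\overline L_{\rm cond}$ over students of width $D$ with $\overline L_{\rm CE}\le\varepsilon$.

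**Theorem 3 (The joint-learning frontier).** *Let $\alpha\in(0,1]$, $100\log K\le D\le(\alpha/4)^4K$ and $0<\varepsilon\le\alpha/4$. Suppose the teacher is calibrated and has a broad tail, meaning that $\Pr(\tau\le(KD)^{-1/2})\ge\alpha$. Put*
$$\Gamma=\frac{\log(K/D)\,\log(K/\varepsilon)}{D}.$$
*Then*
$$\frac{\alpha^2}{1024}\,\Gamma\ \le\ \mathcal E_D(\varepsilon)\ \le\ 100\,\Gamma+\log K .$$
*If the teacher has width at most $D/2$, then also $\mathcal E_D(\varepsilon)\le225\,\Gamma$.*

For fixed $\alpha$, every such teacher therefore has conditional error growing in $\log(1/\varepsilon)$ with slope $\Theta(\log(K/D)/D)$. For a narrow teacher the bounds match throughout the stated range. In that case the student could imitate the teacher perfectly, so the entire error is caused by fitting the labels better.

The uniform teacher has a broad tail with $\alpha=1$. A calibrated teacher whose sorted probabilities are proportional to $1/j$ has one with $\alpha=1/5$ when $D\le\sqrt K$ and $K$ is large. Indeed, the classes of rank $j\ge K^{3/4}$ carry mass $1/4-o(1)$.

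## 5 A trace inequality for conditional error

A quadratic rank inequality cannot control a few very negative residuals, and the block code uses exactly such residuals. We need an inequality with the same asymmetry as $\psi$. Define
$$\Psi(u)=\int_0^1\frac{\psi(cu)}{c}\,dc=\sum_{k\ge2}\frac{u^k}{k\cdot k!}.$$
Convexity and $\psi(0)=0$ give
$$\psi(cu)\le c\,\psi(u)\quad(0\le c\le1),\qquad 0\le\Psi\le\psi. \tag{4}$$
In particular, $\Psi(u)\le|u|$ for $u\le0$.

**Theorem 4 (One-sided trace inequality).** *Let $X$ be a real square matrix of rank at most $d$, and let $\pi_i\ge0$ be arbitrary weights. With $[u]_+=\max(u,0)$,*
$$\Big[\sum_i\pi_iX_{ii}\Big]_+^2\ \le\ 4d\sum_{i,j}\pi_i\pi_j\Psi(X_{ij}). \tag{5}$$
*The constant 4 is optimal for every $d\ge1$.*

No symmetry is assumed. Replacing $X$ by $\pm cX$ and letting $c\downarrow0$ recovers the classical quadratic inequality.

The right side of Eq. (5) includes the diagonal, which conditional error does not charge. Scaling the diagonal down to a level $\ell$ controls its contribution.

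**Proposition 2 (Removing the diagonal).** *In Theorem 4, suppose that $X_{ii}\ge B$ and $\pi_i\le\theta$ for all $i$. Put $S=\sum_i\pi_i$. For every $0<\ell\le B$,*
$$\sum_{i\ne j}\pi_i\pi_j\psi(X_{ij})\ \ge\ \frac{B\ell}{4d}\Big(S^2-S\,\theta d\,\frac{7+2e^\ell}{9}\Big). \tag{6}$$

The bracket stays of order $S^2$ until $\ell$ reaches about $\log(S/(\theta d))$. This is the source of the logarithm in Theorem 1.

**A consequence for sign-constrained matrices.** Let $A$ be $n\times n$ with unit diagonal, nonpositive off-diagonal entries and rank at most $d\le n/3$. Taking $X=BA$, $B=\ell=\log(n/d)$ and $\pi_i=\theta=1/n$ gives
$$\sum_{i\ne j}|A_{ij}|\ \ge\ \frac{n^2}{8d}\log\frac nd .$$
The block code attains this order for $d\ge50\log n$. Without the sign condition, the minimum has order $n^2/d$ (Fan and Hoffman, 1954; Lavi, 2026).

## 6 Conclusion

In a narrow linear head, the confidence that pays for task-preserving transfer creates conditional error of its own. We determined the order of this error and attained it without lowering any margin. For the teachers in Theorem 3, no modification of TPKD can make both losses vanish, or improve on the stated trade-off by more than a factor depending on $\alpha$.

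The constants in our upper and lower bounds are far apart, and we do not claim tightness below logarithmic width. The bounds say nothing about heads wider than the number of classes, which include those in Yuan and Tao's experiments. Appendix C.4 shows that the linear head and some assumption on the teacher are both needed.

## A Proofs supporting the trace inequality

We write $h$ for differential entropy and use three standard facts.

- A bound on the second moment gives an upper bound on $h$.
- For a finite-valued $J$ and finite entropies,
$$I(J;U)=h(U)-h(U\mid J)=\sum_j\Pr(J=j)\operatorname{KL}(P_{U\mid J=j}\Vert P_U).$$
- The Donsker–Varadhan inequality states that $\operatorname{KL}(P\Vert P')\ge\mathbb E_Pg-\log\mathbb E_{P'}e^g$ whenever both expectations are finite.

### A.1 Proof of Theorem 4

Both sides of Eq. (5) are homogeneous of degree two in $\pi$, so assume $\sum_i\pi_i=1$. Put
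$$T=\sum_i\pi_iX_{ii},\qquad Q=\sum_{i,j}\pi_i\pi_j\Psi(X_{ij}).$$
Since $Q\ge0$, we may assume $T>0$. Factor $X_{ij}=\langle f_i,w_j\rangle$ with $f_i,w_j\in\mathbb R^d$, where indices start at 1.

We repeatedly shrink a random vector and occasionally add some $w_j$ to it. The dimension limits how much the result can reveal about the latest addition. The test vectors $f_i$ show that it reveals a lot unless $Q$ is large.

**The process.** Fix $\lambda>0$ and $\delta\in(0,1)$. Put $a=e^{-\lambda\delta}$ and $w_0=0$. Let $J_1,J_2,\dots$ be independent, with $\Pr(J_k=j)=\delta\pi_j$ for $j\ge1$ and $\Pr(J_k=0)=1-\delta$. Let $U_0$ be an independent standard Gaussian in $\mathbb R^d$, and define
$$\xi_k=w_{J_k}-\delta\sum_j\pi_jw_j,\qquad U_k=aU_{k-1}+\xi_k .$$
Each $U_k$ has mean zero. It is a finite mixture of nondegenerate Gaussians, so its entropy is finite.

**Upper bound on information.** Let $I_k=I(J_k;U_k)$. Given $J_k$, the vector $U_k$ is a translate of $aU_{k-1}$. Hence
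$$I_k=h(U_k)-h(U_{k-1})+d\lambda\delta .$$
Also $\mathbb E\|U_k\|^2\le d+\mathbb E\|\xi_1\|^2/(1-a^2)$, so $h(U_k)$ is bounded above uniformly in $k$. Telescoping gives
$$\limsup_{N\to\infty}\frac1N\sum_{k=1}^NI_k\le d\lambda\delta. \tag{A.1}$$

**Exponential moments.** For real $c$, the inequality $\log(1+u)\le u$ gives
$$\log\mathbb E e^{c\langle f_i,\xi_1\rangle}
=\log\Big(1+\delta\sum_j\pi_j(e^{cX_{ij}}-1)\Big)-c\delta\sum_j\pi_jX_{ij}
\le\delta\sum_j\pi_j\psi(cX_{ij}).$$
By Eq. (4), the function $v\mapsto\psi(e^{-\lambda v}u)$ is nonincreasing for every real $u$. Therefore
$$\delta\sum_{m\ge0}\psi(a^mu)\le\delta\psi(u)+\int_0^\infty\psi(e^{-\lambda v}u)\,dv=\delta\psi(u)+\frac{\Psi(u)}\lambda .$$
The vector $U_k=a^kU_0+\sum_{m=0}^{k-1}a^m\xi_{k-m}$ is a sum of independent terms, so
$$\log\mathbb Ee^{\langle f_i,U_k\rangle}\le\frac{a^{2k}}2\|f_i\|^2+\sum_j\pi_j\Big(\delta\psi(X_{ij})+\frac{\Psi(X_{ij})}\lambda\Big). \tag{A.2}$$

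**Lower bound on information.** For $i\ge1$ with $\pi_i>0$,
$$\mathbb E[\langle f_i,U_k\rangle\mid J_k=i]=X_{ii}-\delta\sum_j\pi_jX_{ij}.$$
Expand $I_k$ as an average of divergences and drop the nonnegative term for $J_k=0$. Apply Donsker–Varadhan to term $i$ with $g=\langle f_i,\cdot\rangle$. Using Eq. (A.2) and $u+\psi(u)=e^u-1$,
$$\frac{I_k}\delta\ \ge\ T-\frac Q\lambda-\delta\sum_{i,j}\pi_i\pi_j(e^{X_{ij}}-1)-\frac{a^{2k}}2\sum_i\pi_i\|f_i\|^2 .$$

**Combining the bounds.** Average over $k\le N$ and let $N\to\infty$. The last term vanishes, and Eq. (A.1) bounds the left side by $d\lambda$. Now let $\delta\downarrow0$ to obtain
$$T-\frac Q\lambda\le d\lambda .$$
Choosing $\lambda=T/(2d)$ gives $T^2\le4dQ$.

**Sharpness.** Let $X$ be $c$ times the $d\times d$ identity, with $c>0$ and $\pi_i=1/d$. The two sides of Eq. (5) are $c^2$ and $4\Psi(c)$. Their ratio tends to one as $c\downarrow0$. ∎

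### A.2 Proof of Proposition 2

Multiply row $i$ by $\ell/X_{ii}$, which lies in $(0,\ell/B]$. The rank is unchanged, and every diagonal entry becomes $\ell$. Theorem 4, Eq. (4) and $\sum_i\pi_i^2\le\theta S$ give
$$\frac{\ell^2S^2}{4d}\le\theta S\,\Psi(\ell)+\frac\ell B\sum_{i\ne j}\pi_i\pi_j\psi(X_{ij}).$$
The power series of $\Psi$ gives
$$\frac{4\Psi(\ell)}{\ell^2}=\sum_{m\ge0}\frac4{(m+1)(m+2)^2}\,\frac{\ell^m}{m!}\le1+\frac29(e^\ell-1)=\frac{7+2e^\ell}9 .$$
Substituting and rearranging proves Eq. (6). ∎

## B Proofs supporting the lower bound

In part (ii) of Theorem 1, set $\theta=1/K$. In both parts, put $R=s/(\theta d)\ge3$ and $\ell=\min\{B,\log R\}$. Then
$$\frac{7+2e^\ell}9\le\frac{7+2R}9\le\frac R2 .$$
Under the hypotheses of Proposition 2, we therefore have
$$\sum_{i\ne j}\pi_i\pi_j\psi(X_{ij})\ \ge\ \frac{B\ell}{4d}\,S\Big(S-\frac s2\Big). \tag{B.1}$$

### B.1 Proof of Theorem 1(i)

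Condition on the teacher's prediction $t$, and define
$$\pi_j(t)=\min\{t_j,\ \theta,\ \Pr(y=j,\Delta\ge B\mid t)\},\qquad S(t)=\sum_j\pi_j(t).$$
By calibration, the third entry of the minimum is at most $t_j$. It therefore attains the minimum whenever $t_j\le\theta$, and
$$\mathbb ES(t)\ge\Pr(\tau\le\theta,\ \Delta\ge B)\ge s. \tag{B.2}$$

Fix $t$ and keep only the classes with $\pi_i>0$. For each such $i$, choose an example with this teacher prediction, label $i$ and lead at least $B$, whose conditional loss is at most $\mathbb E[L_{\rm cond}\mid t,\,y=i,\,\Delta\ge B]$. Let row $i$ of $X$ be its residual vector, restricted to the retained classes.

By Eq. (1), these residuals lie in the span of the student's logit subspace, $\log t$ and $\mathbf 1$. Thus $\operatorname{rank}X\le D+2=d$ and $X_{ii}\ge B$. On every chosen example, $q_j\ge t_j\ge\pi_j$. Since $\psi\ge0$, Eqs. (1) and (B.1) give, for almost every $t$,
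$$\mathbb E[L_{\rm cond}\mid t]\ \ge\ \sum_{i\ne j}\pi_i\pi_j\psi(X_{ij})\ \ge\ \frac{B\ell}{4d}\,S(t)\Big(S(t)-\frac s2\Big).$$
The two outer expressions do not depend on the chosen examples. Taking expectations and using Jensen's inequality with Eq. (B.2),
$$\overline L_{\rm cond}\ge\frac{B\ell}{4d}\,\mathbb ES\,\Big(\mathbb ES-\frac s2\Big)\ge\frac{B\ell s^2}{8d}.\qquad∎$$

Calibration enters only in Eq. (B.2). For an arbitrary teacher, Eq. (2) holds whenever $\mathbb ES(t)\ge s\ge3\theta d$.

### B.2 Proof of Theorem 1(ii)

Put $\pi_j=\Pr(y=j,\Delta\ge B)\le1/K$, so that $S\ge s$. For each $i$ with $\pi_i>0$, choose an example in the event $\{y=i,\Delta\ge B\}$ whose conditional loss is at most the mean on that event. Form $X$ as above.

The residuals lie in the sum of the two logit subspaces and $\mathbb R\mathbf 1$. Hence $\operatorname{rank}X\le D+D_T+1=d$. Since $q_j\ge\beta\pi_j$, Eqs. (1) and (B.1) give
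$$\overline L_{\rm cond}\ge\beta\sum_{i\ne j}\pi_i\pi_j\psi(X_{ij})\ge\frac{\beta B\ell s^2}{8d}.\qquad∎$$

## C Proofs supporting the constructions and the frontier

### C.1 Proof of Theorem 2

We construct $C\in\mathbb R^{K\times K}$ of rank at most $H$ with $C_{ii}-C_{ij}\ge B$ for $i\ne j$, and set $z'_j=z_j+C_{yj}$. This gives the required width and margins. On each example,
$$L_{\rm cond}(p')-L_{\rm cond}(p)=\log\sum_{j\ne y}r_je^{C_{yj}}-\sum_{j\ne y}q_jC_{yj}. \tag{C.1}$$
For each code, we bound the mean of this expression over a random $C$, uniformly over examples. Some fixed $C$ then satisfies the same bound on average over examples.

A *sign vector* in $\mathbb R^m$ has all coordinates equal to $\pm m^{-1/2}$. By Hoeffding's inequality, a uniformly random sign vector has inner product above $1/2$ with a fixed one with probability at most $e^{-m/8}$.

**The dense code.** Draw independent uniform sign vectors $v_1,\dots,v_K\in\mathbb R^H$, and put $C_{ij}=2B\langle v_i,v_j\rangle$. Let $G$ be the event that $|\langle v_i,v_j\rangle|\le1/2$ for all $i\ne j$. Its complement has probability at most $K^2e^{-H/8}\le1/3$. On $G$, the margin condition holds.

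Write Eq. (C.1) as $Y+\sum_{j\ne y}(r_j-q_j)C_{yj}$, where
$$Y=\log\sum_{j\ne y}r_je^{C_{yj}}-\sum_{j\ne y}r_jC_{yj}\ge0 .$$
For $j\ne y$, replacing $v_j$ by $-v_j$ preserves $G$ and negates $C_{yj}$. Thus $C_{yj}$ has mean zero both unconditionally and given $G$. By Jensen's inequality,
$$\mathbb EY\le H\log\cosh(2B/H)\le2B^2/H .$$
Since $Y\ge0$ and $\Pr(G)\ge2/3$, the mean of Eq. (C.1) given $G$ is at most $3B^2/H$.

**The block code.** Here put $R=K/H\ge3$, and define
$$b=\lceil48\log R\rceil,\qquad g=\lfloor H/b\rfloor,\qquad n=\lceil K/g\rceil .$$
Then $b\le49\log R\le H$, so $g\ge H/(2b)$. Using $\log R\le R/e$ and $R^4\ge81$,
$$K/g\le98R\log R\le37R^2\le e^{-1/8}R^6\le e^{(b-1)/8}.$$

Take a maximal family of sign vectors in $\mathbb R^{b-1}$ with pairwise inner products at most $1/2$. Every sign vector has inner product above $1/2$ with some member. The family therefore has at least $e^{(b-1)/8}$ members, and hence at least $n$.

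Divide the classes into $g$ groups of size at most $n$. Within each group, assign distinct members $v_i$ of the family. Define
$$C_{ij}=\begin{cases}B\,(2\langle v_i,v_j\rangle-1),&i,j\text{ in the same group},\\[2pt]0,&\text{otherwise}.\end{cases}$$
Each block has rank at most $b$, so $\operatorname{rank}C\le gb\le H$. The diagonal equals $B$, and all other entries lie in $[-3B,0]$.

In a group of size $k$, the inequality $\|\sum_iv_i\|^2\ge0$ gives $\sum_{i\ne j}\langle v_i,v_j\rangle\ge-k$. The absolute off-diagonal entries of that block thus sum to at most $Bk(k+1)$. Over all blocks they sum to at most $BK(n+1)$.

Relabel the classes by a uniformly random permutation. Since $n-1\le(K-1)/g$ and $K-1\ge2H$, every $i\ne j$ satisfies
$$\mathbb E|C_{ij}|\le B\,\frac{n+1}{K-1}\le B\Big(\frac1g+\frac1H\Big)\le\frac{100B\log R}{H}.$$
The logarithm in Eq. (C.1) is nonpositive, so the mean of that expression obeys the same bound. Choosing the better of the two codes proves Eq. (3). ∎

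### C.2 Proof of Proposition 1

Use classes $0,1,\dots,n$. Let the teacher always predict $t=(1-s,\,s/n,\dots,s/n)$, and draw the label from $t$. This teacher is calibrated, and $\Pr(\tau\le\theta)\ge s$.

First consider classes $1,\dots,n$ alone, with uniform labels and a uniform teacher. Apply Theorem 2 to the student with zero logits. This gives an auxiliary student of width $H$ whose margins are at least $B$ and whose mean conditional loss is at most
$$F=\frac BH\min\{3B,\ 100\log(n/H)\}.$$

Add one feature that controls logit $0$. For label $0$, set the other logits to zero and raise logit $0$ until $\Delta\ge B$. The conditional loss is then zero.

For a label $y\ge1$, use the auxiliary logits and choose logit $0$ so that $r_0=q_0$. Some $j\notin\{0,y\}$ then has $r_j\ge q_j$, that is, $x_j\ge0$. Since $t_j=t_y$,
$$\Delta=x_y\ge x_y-x_j=z_y-z_j\ge B .$$
By the chain rule for KL, the conditional loss equals the auxiliary loss multiplied by
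$$1-q_0=\frac{s-s/n}{1-s/n}\le s .$$
These labels have total probability $s$, so $\overline L_{\rm cond}\le s^2F$.

Here $d=H+3\le4H/3\le n/3$ and $s/(\theta d)=n/(H+3)$. The hypothesis of Theorem 1(i) holds. Also $\log(n/H)\le2\log(n/d)$, so $s^2F$ is within an absolute constant of Eq. (2). ∎

### C.3 Proof of Theorem 3

**Lower bound.** Put $s=\alpha/2$ and $\theta=(KD)^{-1/2}\le1/2$. Since $1-\rho\le L_{\rm CE}$, Markov's inequality gives $\Pr(1-\rho>\varepsilon/s)\le s$. With probability at least $s$, we therefore have both $\tau\le\theta$ and $1-\rho\le\varepsilon/s\le1/2$. On that event,
$$\Delta\ge\log\frac s{2\varepsilon}+\log\frac1{2\theta}=\log\frac{s}{4\theta\varepsilon}=:B .$$
The assumptions give $s\ge2(D/K)^{1/4}$ and $d=D+2\le2D$. Hence
$$\frac s{\theta d}\ge\Big(\frac KD\Big)^{1/4}\ge4,\qquad \frac s{4\theta}\ge\frac{K^{1/4}D^{3/4}}2\ge K^{1/4}.$$
It follows that $B\ge\frac14\log(K/\varepsilon)$, and that the minimum in Eq. (2) is at least $\frac14\log(K/D)$. Theorem 1(i) yields $\overline L_{\rm cond}\ge\alpha^2\Gamma/1024$.

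**Upper bounds.** Now take $B=\log(K/\varepsilon)$. The student with zero logits has width zero and conditional loss at most $\log K$. Apply Theorem 2 to it with $H=D$. The result has label loss at most $Ke^{-B}=\varepsilon$ and mean conditional loss at most $\log K+100\Gamma$.

If the teacher has width at most $D/2$, start instead from $p=t$ and take $H=\lceil D/2\rceil$. The new label loss on each example is at most $e^{-B}/\tau$. Calibration gives $\mathbb E[1/\tau]=K$, so $\overline L_{\rm CE}\le\varepsilon$. Since $K/D\ge256$,
$$\overline L_{\rm cond}\le\frac{200B\log(2K/D)}D\le225\,\Gamma .\qquad∎$$

### C.4 Why the assumptions are needed

**An uncalibrated teacher with small probabilities.** Divide the classes into two equal halves. Let the teacher spread mass $\delta$ uniformly over the half containing the label, and mass $1-\delta$ uniformly over the other half. It has width two and $\tau=2\delta/K$.

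Add to its logits a block code whose two groups are these halves. The resulting student has width $O(\log K)$ and lead at least $B$. By Eq. (C.1), its conditional loss is at most $3B\delta$. As $\delta$ is arbitrary, neither calibration in Theorem 1(i) nor the factor $\beta$ in part (ii) can be dropped.

**A nonlinear head.** Take $K$ sign vectors in dimension $O(\log K)$ with pairwise inner products at most $1/2$. The rectified score $B[2\langle v_y,v_j\rangle-1]_+$ equals $B$ for $j=y$ and zero otherwise. Adding it to the logits raises every margin by $B$ and leaves the conditional distribution unchanged. The price in Theorem 1 is therefore caused by reading the logits linearly from few features.
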